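# Multiplexing Makes Integration Provably Learnable in Non-Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that backpropagation through time teaches a dense ReLU recurrent network to integrate, and we determine the network it produces. The network has $n$ neurons, starts from null weights, keeps them balanced, and sees sequences of only three steps on $D$ channels. For large $D$ and $n\ge D^2$, its weights approach an explicit matrix of rank $D$ at a geometric rate. Its currents become linear in the integrals, with Gaussian mixed selectivity, and its error vanishes at every test length. If the activities entering the gradient are also centered and $n\ge D^4$, the error is small uniformly over bounded inputs of unlimited duration. The mechanism is general: for a wide class of activations, training on many channels follows the gradient descent of a $2D$-dimensional linear network with a self-consistent gain. We also prove learning for weakly saturating tanh networks without constraints on the weights, and for every fixed $D$ under the proxy loss of Fanthomme and Monasson.

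## 1 Introduction

Recurrent neural networks (RNNs) trained on simple tasks tend to develop low-rank connectivity, low-dimensional activity, and neurons tuned to mixtures of the task variables (Rigotti et al., 2013; Schuessler et al., 2020). Fanthomme and Monasson (2021) found a sharp instance of this. They trained an RNN to compute $D$ integrals in parallel on short sequences. It acquired $D$ dominant singular values, encoded the integrals linearly in its currents, and kept working on much longer inputs. For linear units they classified the solutions and studied local convergence. For non-linear units they gave sufficient conditions for integration, and numerical evidence that training finds such solutions.

Proofs that training succeeds mostly concern linear networks (Hardt et al., 2018), fully observed states (Oymak, 2019), or the kernel regime, where the representation barely moves (Allen-Zhu et al., 2019; Cayci and Eryilmaz, 2024). The extrapolation theorem of Cohen-Karlik et al. (2023) for linear networks and the mean-field optimality theorem of Agazzi et al. (2023) both assume convergence. Bordelon et al. (2025) derive approximate learning equations for a linear integrator.

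Closest to our work, Ger and Barak (2026) obtain closed learning equations for non-linear low-rank RNNs. They assume that the weights stay Gaussian, and note that gradient descent does not guarantee this. Bayesian theories predict non-Gaussian weights with few channels (Schutzeichel et al., 2026), and use a Gaussian equivalence with many (Diaz-Ortiz et al., 2026). For shallow autoencoders in high dimension, the persistence of Gaussian weights was shown by Nguyen (2021).

Our starting point is that multiplexing makes the problem easier. With many channels, two input sequences produce almost orthogonal currents. Apart from the mean activity, the non-linear parts of the responses then fail to add up in the gradient, although they are as large as the linear parts. We turn this into three results.

First, we show that training is described by a $2D$-dimensional network, for any linear target and a wide class of activations (Theorem 2). Low rank and Gaussian structure are conclusions here, not assumptions. Second, we prove global convergence of this small network, and deduce that ReLU networks learn explicit rank-$D$ integrators from three-step sequences (Theorem 6, the main result). To our knowledge, this is the first proof outside the kernel regime that backpropagation through time drives a non-linear RNN to a low-rank solution that generalizes in length. Third, we treat sigmoidal units (Theorem 8), and prove for ReLU units that the proxy loss works for any fixed number of channels (Theorem 9). Fanthomme and Monasson had left the analysis of that loss open.

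Section 2 fixes the model. Section 3 deals with linear activation, Section 4 with the reduction, and Section 5 with the learned integrators. Section 6 lists what remains open. The probabilistic estimates are proved in the Appendices.

## 2 Model and notation

**The network.** We equip $\mathbb R^n$ with the product $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$, and all other spaces with the Euclidean one. Vector norms are written $|\cdot|$ and adjoints $\dagger$, so that $ab^\dagger$ is the map $h\mapsto\langle b,h\rangle a$. Operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_F$. On $n\times n$ matrices these are the usual spectral and Frobenius norms.

The encoders $e_1,\dots,e_D$ and decoders $d_1,\dots,d_D$ are fixed and have independent $N(0,1)$ entries. They are the columns of $U:\mathbb R^{2D}\to\mathbb R^n$, whose rows we call $\xi_i$. Let $J_e,J_d:\mathbb R^D\to\mathbb R^{2D}$ be the embeddings on the first and last $D$ coordinates. Starting from $h_{-1}=0$,

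$$z_t=h_{t-1}+UJ_ex_t,\qquad \nu_t=Wz_t,\qquad h_t=f(\nu_t),\qquad y_t=J_d^\dagger U^\dagger h_t. \tag{1}$$

The vector $\nu_t$ is the **current**. The activation has the form $f(x)=f_0(x)+b_0|x|$, where the derivatives of $f_0$ of orders 1 to 5 are continuous and bounded. We set $f'=f_0'+b_0\operatorname{sgn}$, with $\operatorname{sgn}0=0$. We call $f$ a **rectifier** if $f(x)-f(-x)=x$. ReLU, softplus, GELU and SiLU are rectifiers.

**The task.** The inputs $x_{c,t}$ are independent $N(0,1/D)$ variables. The targets and the loss on epochs of length $T$ are

$$\bar y_{c,t}=s_c\sum_{q=0}^t\gamma_c^{q+1}x_{c,t-q},\qquad \mathcal L(W)=D\sum_{t<T}\mathbb E|y_t-\bar y_t|^2. \tag{2}$$

The pairs $(s_c,\gamma_c)$ lie in a fixed compact set $\mathcal K\subset(0,\infty)\times(0,1)$. For ReLU this is the model of Fanthomme and Monasson after a change of units, except that encoders and decoders have norm close to 1 rather than exactly 1.

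**The learning rules.** Backpropagation through time returns

$$G(W)=D\sum_{t<T}\mathbb E[\delta_tz_t^\dagger],\qquad \delta_t=f'(\nu_t)\odot\big(2UJ_d(y_t-\bar y_t)+W^\dagger\delta_{t+1}\big),\qquad \delta_T=0. \tag{3}$$

We study gradient descent (GD) from null weights,

$$W_0=0,\qquad W_{k+1}=W_k-\eta\,PG(W_k)P, \tag{4}$$

in three versions.

- **Plain GD** has $P=I$.
- **Balanced GD** has $P=I-\mathbf 1\mathbf 1^\dagger$. This is projected GD on the matrices whose rows and columns sum to zero, a two-sided form of the balance condition of Rajan and Abbott (2006).
- **Centered GD** is balanced GD with $z_t$ replaced by $z_t-\mathbb Ez_t$ in (3), following Schraudolph (1998). The network (1) is unchanged.

**Conventions.** The symbol $\mathbb E$ averages over inputs, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. "With high probability" (w.h.p.) refers to the draw of $U$. We put

$$\varepsilon=D^{-1/2},\qquad p=\lceil3\log D\rceil,\qquad V=PU.$$

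The notation $A\lesssim B$ means $A\le(\log D)^CB$ for large $D$, with $C$ independent of $n$ and $D$. As $D\to\infty$ with $n\ge D^2$, standard Gaussian bounds give, w.h.p.,

$$\|U^\dagger U-I\|+|U^\dagger\mathbf 1|+\|V-U\|\le C\sqrt{D/n}. \tag{5}$$

## 3 Linear activation: global convergence

Consider one channel, an orthonormal basis $(e,d)$ of $\mathbb R^2$, and a $2\times2$ weight matrix $\omega$. With linear units the loss is

$$L(\omega)=\sum_{q=1}^Tw_q(\mu_q-\bar\mu_q)^2,\qquad \mu_q=d^\dagger\omega^qe,\quad \bar\mu_q=s\gamma^q,\quad w_q=T+1-q.$$

It vanishes for every $T$ on the rank-one matrices

$$A_\theta=\gamma\,(d+\theta e)\big(se+(1-s\theta)d\big)^\dagger,\qquad\theta\in\mathbb R. \tag{6}$$

Indeed $A_\theta^q=\gamma^{q-1}A_\theta$, and the state of such a network is $\bar y_t(d+\theta e)$.

**Proposition 1.** *There is $T_0=T_0(\mathcal K)$ with the following property. If $T=3$ or $T\ge T_0$, GD on $L$ from $\omega=0$ with a small enough step converges geometrically to $\omega^\star=A_{1/(2s)}$, uniformly over $\mathcal K$. Every iterate after the initial one has $\mu_1\ne0$. For $T=3$, this holds with arbitrary positive weights $w_q$.*

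Exchanging the two diagonal entries of $\omega$ is an isometry that preserves all the $\mu_q$. Both GD and the gradient flow therefore stay in the subspace

$$\omega=\begin{pmatrix}a&b\\ m&a\end{pmatrix},\qquad \mu_1=m,\quad\mu_2=2am,\quad\mu_3=3a^2m+bm^2. \tag{7}$$

We first study the flow, with time $\tau$. Initially $\dot m>0$, so $L<L(0)$ for all $\tau>0$. Since $m=0$ implies $L=L(0)$, we have $m>0$ for all $\tau>0$.

### 3.1 Three-step epochs

The sublevel sets of $L$ can be unbounded, so we must exclude an escape to infinity. Put $\rho_q=2w_q(\mu_q-\bar\mu_q)$. The flow is $(\dot a,\dot b,\dot m)=-(L_a,L_b,L_m)$, where

$$L_a=m(\rho_2+3a\rho_3),\qquad L_b=m^2\rho_3,\qquad L_m=\rho_1+2a\rho_2+(3a^2+2bm)\rho_3. \tag{8}$$

In particular $\dot a=2w_2\bar\mu_2m-a(4w_2m^2+3m\rho_3)$, which gives $a>0$ for $\tau>0$.

Let $L_\infty$ be the decreasing limit of $L$. The function $|\nabla L|^2$ is integrable in time, and $|\omega|^2\le\tau L(0)$. Hence there is a sequence of times tending to infinity along which

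$$(1+|\omega|)\,|\nabla L|\to0.$$

We may assume that the bounded quantities $\mu_q$ converge along it. If $m$ has a positive limit, then $\omega$ converges along the sequence by (7), and $\rho_3,\rho_2,\rho_1\to0$ by (8). Thus $L_\infty=0$, and (7) shows that the whole trajectory tends to $\omega^\star$.

Suppose instead that $m\to0$. The identities

$$mL_m-bL_b=\rho_1\mu_1+\rho_2\mu_2+\rho_3\mu_3,\qquad 2aL_a+2bL_b=\rho_2\mu_2+2\rho_3\mu_3$$

give $\rho_2\mu_2\to0$ and $\rho_3\mu_3\to0$. So each of $\mu_2,\mu_3$ tends to zero or to its target. They cannot both tend to zero, because $L_\infty<L(0)$. Two cases remain.

*Case $\mu_2\to\bar\mu_2$.* Here $a\asymp m^{-1}$ and $|b|\asymp m^{-3}$, so $L_a$ and $L_m$ are $o(m^3)$. The identity

$$mL_m-2aL_a=m\rho_1+(2\mu_3-9a^2m)\rho_3$$

gives $\rho_3=O(m^2)$. Then $\rho_2=L_a/m-3a\rho_3=O(m)$. Consequently $L=w_1(\bar\mu_1-m)^2+O(m^2)$ eventually falls below its limit $w_1\bar\mu_1^2$, which is impossible.

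*Case $\mu_2\to0$ and $\mu_3\to\bar\mu_3$.* We claim that $\rho_3=O(m+\mu_2)$. At times when $|b|m^2\le\bar\mu_3/2$, this follows from

$$mL_m=m\rho_1+\mu_2\rho_2+(\mu_3+bm^2)\rho_3.$$

At the other times $L_a=o(m^2)$, hence $aL_a=o(m)$, and the claim follows from

$$mL_m+aL_a=m\rho_1+\tfrac32\mu_2\rho_2+2\mu_3\rho_3.$$

Thus $L=w_1(\bar\mu_1-m)^2+w_2(\bar\mu_2-\mu_2)^2+O((m+\mu_2)^2)$. As $m$ and $\mu_2$ are positive, $L$ again falls below its limit. The flow therefore converges to $\omega^\star$.

Three steps are necessary. For $T\le2$ the entry $b$ stays zero, so $4\mu_1\mu_3=3\mu_2^2$, a relation that the targets violate.

### 3.2 Long epochs

As $T\to\infty$, the function $L/T$ tends to $L^{\rm st}=\sum_{q\ge1}(\mu_q-\bar\mu_q)^2$. The convergence holds in $C^2$ on compact sets of stable matrices, meaning those of spectral radius below 1. The generating functions are

$$\sum_{q\ge1}\mu_qz^{q-1}=\frac m{A(z)},\qquad \sum_{q\ge1}\bar\mu_qz^{q-1}=\frac{s\gamma}{B(z)},\qquad A=\det(I-z\omega),\quad B=1-\gamma z.$$

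Among stable matrices of the form (7), every sublevel set of $L^{\rm st}$ below $L^{\rm st}(0)$ is compact. Indeed, $m\to0$ would force every $\mu_q\to0$, contradicting Fatou's lemma. So $a,b,m,1/m$ are bounded. At any limit point $m/A$ has square-summable coefficients, so that point is stable.

It remains to show that $\omega^\star$ is the only critical point with $m\neq0$. We use a classical residue argument (Söderström and Stoica, 1982). The error is $F/(AB)$ with $\deg F\le2$. At a critical point it is orthogonal on the unit circle to the tangent space $\{S/A^2:\deg S\le2\}$. Write $F^*=z^2F(1/z)$, $A^*=z^2A(1/z)$ and $B^*=z-\gamma$. Orthogonality reads

$$\oint_{|z|=1}\frac{F^*S}{A^*B^*A^2}\,dz=0\qquad\text{whenever }\deg S\le2.$$

The function $F^*/(A^*B^*A^2)$ has at most three poles in the disc, counted with multiplicity. If it had any, some $S$ would leave a single simple pole and a non-zero integral. All zeros of the cubic $A^*B^*$ lie in the disc, so it divides $F^*$. Hence $F=0$ and $\omega=\omega^\star$. The flow of $L^{\rm st}$ therefore converges to $\omega^\star$.

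### 3.3 From the flow to gradient descent

The map $(a,b,m)\mapsto(\mu_1,\mu_2,\mu_3)$ has an invertible Jacobian at $\omega^\star$. So $L/T$ is strongly convex, within (7), on a ball around $\omega^\star$. The radius and constants can be chosen uniformly over $\mathcal K$, for $T=3$ and for large $T$.

By continuous dependence and compactness of $\mathcal K$, the flow enters the concentric ball of half the radius within a bounded time. GD with a small step follows the flow into the ball, and then contracts geometrically. The loss decreases along the way, strictly at the first step, so $\mu_1\ne0$. This proves Proposition 1. ∎

## 4 Non-linear activation: reduction for many channels

In this section the target may be any linear function of the inputs with bounded operator norm. The input variance at each time may also be multiplied by a fixed positive constant.

### 4.1 The reduced network

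Let $g(v)$ be the mean of $f_0'(\sqrt v\,Z)$ for $Z\sim N(0,1)$. This is the effective gain familiar from low-rank mean-field theory (Mastrogiuseppe and Ostojic, 2018). Its first two derivatives are bounded, and $g\equiv1/2$ for a rectifier.

For a $2D\times2D$ matrix $\Omega$, set $\hat h_{-1}=0$ and

$$\hat z_t=\hat h_{t-1}+J_ex_t,\quad u_t=\Omega\hat z_t,\quad v_t=\mathbb E|u_t|^2,\quad \hat h_t=g(v_t)u_t,\quad \hat y_t=J_d^\dagger\hat h_t. \tag{9}$$

The reduced loss is $\ell(\Omega)=D\sum_{t<T}\mathbb E|\hat y_t-\bar y_t|^2$. The chain rule gives $\nabla\ell=D\sum_{t<T}\mathbb E[\beta_t\hat z_t^\dagger]$, where $\beta_T=0$ and

$$\alpha_t=2J_d(\hat y_t-\bar y_t)+\Omega^\dagger\beta_{t+1},\qquad \beta_t=g(v_t)\alpha_t+2g'(v_t)\,\mathbb E[\alpha_t\cdot u_t]\,u_t. \tag{10}$$

Let $\Omega_0=0$ and $\Omega_{k+1}=\Omega_k-\eta\nabla\ell(\Omega_k)$. All vectors in (9) and (10) are linear in the inputs. By induction on $k$, these linear maps and $\Omega_k$ have operator norms bounded independently of $D$.

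**Theorem 2.** *Use balanced GD, or plain GD if $f$ is odd. Fix $T$, $\eta$, a number of steps $k$ and a test time $t$. Assume that for some constant $c_0>0$,*

$$\|\Omega_jJ_e\|_F^2\ge c_0D\qquad(1\le j\le k). \tag{11}$$

*As $D\to\infty$ with $n\ge D^2$, the networks with weights $W_k$ and $\Omega_k$ satisfy, w.h.p.,*

$$\|W_k-V\Omega_kV^\dagger\|_F\lesssim1,\qquad \|\nu_t-Uu_t\|_2+\|y_t-\hat y_t\|_2\lesssim D^{-1/2}.$$

Condition (11) says that the inputs generate non-vanishing currents, and we verify it in each application. It implies $\|\Omega_k\|_F\asymp\sqrt D$, so both relative errors are $\lesssim D^{-1/2}$.

### 4.2 Control of the non-linear remainders

Fix a deterministic $\Omega$ of bounded norm which either satisfies (11) or is zero. All time indices stay below a fixed horizon. The reduced network omits the terms

$$\varphi_t=f(Uu_t)-U\hat h_t,\qquad \psi_t=f'(Uu_t)\odot U\alpha_t-U\beta_t, \tag{12}$$

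with $\varphi_{-1}=0$. They are not small: for ReLU, $|\varphi_t|=|U\hat h_t|$. The next lemma says that they are spread over many directions. Put

$$Q=D\sum_{t<T}\mathbb E[P\psi_t(P\varphi_{t-1})^\dagger],\qquad N(X)=\Big(\frac1n\sum_i\|X_i\|_p^2\Big)^{1/2}\ge\|X\|_p.$$

**Lemma 3.** *Let $n\ge D^2$, and let $P$ be as in Theorem 2. W.h.p., each $R\in\{\varphi_t,\psi_t\}$ satisfies $\|R\|_p\lesssim1$ and*

$$\|U^\dagger R\|_p\lesssim\varepsilon,\qquad \|\mathbb E[Rx^\dagger]\|_F\lesssim\varepsilon^2,\qquad \|\mathbb E[PR(PR)^\dagger]\|_F\lesssim\varepsilon^2, \tag{13}$$

*where $x$ is the whole input sequence. For a rectifier, the first bound improves to $\sqrt{D/n}$ and the second expectation is zero. Moreover $\|Q\|_F\lesssim1$, and for every matrix $M=PMP$,*

$$N\big(M(U\hat z_t+\varphi_{t-1})\big)+\|M^\dagger\psi_t\|_2\lesssim\varepsilon\|M\|_F. \tag{14}$$

We now compare one gradient step in the two networks. The comparison carries a parameter $\iota\in[\varepsilon,1]$ with $\sqrt{D/n}\le\iota\varepsilon$. We take $\iota=1$ unless $f$ is a rectifier. In all cases, the first two bounds of (13) hold with an extra factor $\iota$.

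**Proposition 4.** *W.h.p., the following holds for every $\Delta=P\Delta P$, with $\Delta=0$ if $\Omega=0$, such that*

$$\|\Delta\|_F\lesssim1,\qquad \|U^\dagger\Delta\|_F\lesssim\iota,\qquad N\big(\Delta(U\hat z_t+\varphi_{t-1})\big)+\|\Delta^\dagger\psi_t\|_2\lesssim\iota\varepsilon. \tag{15}$$

*The network with weights $W=V\Omega V^\dagger+\Delta$ satisfies*

$$\|\nu_t-Uu_t\|_p+\|y_t-\hat y_t\|_p\lesssim\iota\varepsilon,\qquad \|PG(W)P-V\nabla\ell(\Omega)V^\dagger-Q\|_F\lesssim\iota. \tag{16}$$

*The same holds for the centered gradient, with $\varphi_{t-1}$ replaced by $\varphi_{t-1}-\mathbb E\varphi_{t-1}$ in $Q$.*

Lemma 3 and Proposition 4 are proved in Appendices A and B.

**Proof of Theorem 2.** Let $\Delta_j=W_j-V\Omega_jV^\dagger$, so that $\Delta_0=0$. If $\|\Delta_j\|_F\lesssim1$, then (14) gives (15) with $\iota=1$. By (16) and $\|Q\|_F\lesssim1$, we get $\|\Delta_{j+1}\|_F\lesssim1$. After $k$ steps, the first bound of (16) completes the proof. ∎

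The theorem also holds with a fresh minibatch of at least $D^2$ sequences at each step. The gradient of one sequence has mean squared Frobenius norm $\lesssim D^2$, so the sampling error is $\lesssim1$ with probability tending to one.

### 4.3 Effect of centering

A bound $\|\Delta\|_F\lesssim1$ still allows a few singular values of order one, which could matter over very long times. Centering removes them, as we prove in Appendix C.

**Proposition 5.** *Use centered GD with ReLU units. Fix $k$ and assume (11). As $D\to\infty$ with $n\ge D^4$, w.h.p.*

$$\|W_k-U\Omega_kU^\dagger\|\lesssim D^{-2^{-k-2}}.$$

## 5 Non-linear activation: the learned integrators

### 5.1 Case of rectifiers

Define

$$l_c=2d_c+\frac{e_c}{s_c},\qquad W^\star=\sum_{c=1}^Ds_c\gamma_c\;l_c\Big(e_c+\frac{d_c}{2s_c}\Big)^\dagger. \tag{17}$$

**Theorem 6.** *Let $T=3$ or $T\ge T_0(\mathcal K)$, and let $0<\eta\le\eta_0(\mathcal K,T)$. There are $C,\kappa,k_0>0$, depending only on $\mathcal K,T,\eta$, such that the following holds for each fixed $k\ge k_0$ as $D\to\infty$.*

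*(a) Let $f$ be a rectifier, let $n\ge D^2$, and use balanced GD. For every fixed test time $t\ge0$, w.h.p.*

$$\frac{\|W_k-W^\star\|_F}{\sqrt D}+\Big\|\nu_t-\sum_c\bar y_{c,t}\,l_c\Big\|_2+\|y_t-\bar y_t\|_2\le Ce^{-\kappa k}.$$

*(b) Let $f$ be the ReLU, let $n\ge D^4$, and use centered GD. W.h.p. $\|W_k-W^\star\|\le Ce^{-\kappa k}$ and, simultaneously for all bounded input sequences,*

$$\sup_{t\ge0}\Big(\Big|\nu_t-\sum_c\bar y_{c,t}\,l_c\Big|+|y_t-\bar y_t|\Big)\le Ce^{-\kappa k}\sup_{t\ge0}|x_t|.$$

For part (b) we need a stability estimate. For ReLU units and $\chi\ge C\sqrt{D\log n/n}$, w.h.p.

$$\|U^\dagger U-I\|\le\chi,\qquad |U^\dagger f(Uu)-u/2|\le\chi|u|\quad\text{for all }u. \tag{18}$$

Indeed, for unit vectors $u,w$, the average $\langle Uw,f(Uu)\rangle$ has mean $w\cdot u/2$ and is Lipschitz in $(u,w)$. Bernstein's inequality on a $1/n$-net gives (18).

**Lemma 7.** *Let $f$ be the ReLU, and suppose $\|(\Omega/2)^q\|\le C_0\bar\gamma^q$ for all $q$, with $\bar\gamma<1$. Assume (18) and $\|W-U\Omega U^\dagger\|\le\chi$, with $\chi$ small in terms of $C_0$ and $\bar\gamma$. Then every input sequence satisfies*

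$$\sup_t\big(|\nu_t-Uu_t|+|y_t-\hat y_t|\big)\le C\chi\sup_t|x_t|.$$

*Proof.* By homogeneity, take $\sup_t|x_t|=1$. Fix a horizon $t_1$, and put $M=\max_{t\le t_1}|z_t|$ and $w_t=\Omega U^\dagger z_t$. For $t\le t_1$ we have $|\nu_t-Uw_t|\le\chi M$ and $|U^\dagger h_t-w_t/2|\le C\chi M$. Hence, with $w_{-1}=0$,

$$w_t=\Omega(w_{t-1}/2+J_ex_t)+O(\chi(1+M)).$$

The sequence $u_t$ solves the same stable recursion without the error term. So $|w_t-u_t|\le C\chi(1+M)$ and $|u_t|\le C$. It follows that $M\le C+C\chi(1+M)$, and $M$ is bounded independently of $t_1$. ∎

**Proof of Theorem 6.** For a rectifier, (9) is the linear network with weights $\Omega/2$. Its loss is invariant under changing the sign of any one channel. So $\Omega_k$ is block diagonal, with one $2\times2$ block per channel. Each block of $\Omega_k/2$ performs GD on the loss of Section 3, with step $\eta/4$.

Proposition 1 gives $\|\Omega_k-\Omega^\star\|\le Ce^{-\kappa k}$, where $\Omega^\star=\bigoplus_c2A_{1/(2s_c)}$. It also gives (11), because at each step $\mu_1$ is a non-vanishing continuous function on $\mathcal K$. By (6), we have $U\Omega^\star U^\dagger=W^\star$, and the reduced network with weights $\Omega^\star$ satisfies

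$$\hat y_t=\bar y_t,\qquad Uu_t=\sum_c\bar y_{c,t}l_c,\qquad \|(\Omega^\star/2)^q\|\le C\bar\gamma^q,$$

with $\bar\gamma=\max_{\mathcal K}\gamma$. For $k\ge k_0$, the last bound implies

$$\sum_q\|(\Omega_k/2)^q-(\Omega^\star/2)^q\|\le Ce^{-\kappa k}.$$

The two reduced networks thus differ by at most $Ce^{-\kappa k}$ in $L^2$ at all times. Part (a) follows from Theorem 2 and (5). Part (b) follows from Proposition 5 and from Lemma 7 with $\Omega=\Omega^\star$. ∎

**Mixed selectivity.** The current of neuron $i$ is asymptotically $\sum_c(l_c)_i\,\bar y_{c,t}$. By (17), the selectivity vectors $((l_c)_i)_c$ are independent across neurons and Gaussian, with covariance $\operatorname{diag}(4+s_c^{-2})$. For equal scales their directions are uniform on the sphere. This is the distribution that Fanthomme and Monasson observed for ReLU units at $D=2$.

**Spectrum and implicit bias.** In case (b), $W_k$ has $D$ singular values close to $\gamma_c(2s_c+1/(2s_c))$, and all the others are close to zero. For $s<1/2$, the family $2A_\theta$ contains a symmetric matrix of norm $2\gamma$, obtained by solving $s\theta^2-\theta+s=0$. The learned norm exceeds this by the unbounded factor $s+1/(4s)$. So GD on the loss (2) does not in general select an integrator of least norm.

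### 5.2 Case of sigmoidal units

Odd activations need no constraint on the weights. Their gain depends on the variance of the currents, so we start the integrals in their stationary state.

**Theorem 8.** *Let all channels share the same $(s,\gamma)$, let $T=3$, and multiply the variance of $x_0$ by $1/(1-\gamma^2)$. For each small enough $\eta$ there is $\lambda_0>0$, independent of $n$ and $D$, with the following property. If $f(x)=\tanh(\lambda x)/\lambda$ with $0<\lambda\le\lambda_0$, plain GD satisfies the conclusion of Theorem 6(a), for some $W^\star$ of rank $D$ and some $l_c\in\operatorname{span}(e_c,d_c)$. Here $C$ may depend on $t$.*

We use a standard fact (Polyak, 1963). Suppose a smooth $L\ge0$ satisfies $|\nabla L|^2\ge\kappa L$ near one of its zeros. Then GD with a small step, started close enough to that zero, converges geometrically to a nearby zero.

*Proof.* By symmetry, $\Omega_k$ consists of $D$ copies of one $2\times2$ block. This block performs GD on a loss $L_\lambda$, which is a positively weighted sum of squares of the six residuals

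$$g(v_t)\cdots g(v_{t'})\,\mu_{t-t'+1}-\bar\mu_{t-t'+1},\qquad0\le t'\le t\le2.$$

They are smooth in $(\lambda,\omega)$, and Proposition 1 applies to $L_0$. For small $\lambda$, a fixed number of steps therefore brings the block as close to $\omega^\star$ as we wish, with $\mu_1\neq0$ from the first step on.

For $\theta$ near $1/(2s)$, the implicit function theorem provides $v$ with

$$g(v)^2v=(1+\theta^2)\frac{s^2\gamma^2}{1-\gamma^2}.$$

Take $\omega=A_\theta/g(v)$. Since $\mathbb E|\bar y_t|^2=s^2\gamma^2/(1-\gamma^2)$ at all times, induction gives $v_t=v$ and the state $\bar y_{c,t}(d+\theta e)$ in each channel, for every $t$. This is a curve of exact integrators.

The three residuals with $t'=0$, together with the difference of the diagonal entries of $\omega$, are local coordinates near $\omega^\star$, uniformly in small $\lambda$. In these coordinates the curve is the fourth axis. Hence $L_\lambda$ is comparable to the squared distance to the curve, and Taylor's formula gives $|\nabla L_\lambda|^2\ge\kappa L_\lambda$ nearby. So GD converges geometrically to a point of the curve, and (11) holds throughout. Theorem 2 concludes. ∎

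### 5.3 Case of few channels: the proxy loss

Let $S=\operatorname{diag}(s_c)$ and $\Gamma=\operatorname{diag}(\gamma_c)$. Let $x$ be uniform on $[-\sqrt3,\sqrt3]^D$, and put $\nu=WUJ_ex$. The proxy loss of Fanthomme and Monasson is

$$\mathcal L^{\rm proxy}=\mathbb E\big[|R_1|^2+|R_2|^2\big],\qquad R_1=J_d^\dagger U^\dagger f(\nu)-S\Gamma x,\quad R_2=W\big(f(\nu)-UJ_e\Gamma x\big).$$

**Theorem 9.** *Fix $D\ge1$ and use ReLU units. Run plain GD on $\mathcal L^{\rm proxy}$ from $W_0=0$ with a small enough step. There are $\kappa_1,\kappa_2>0$ and reals $\theta_c$ such that, as $n\to\infty$, the conclusion of Theorem 6(b) holds after $k=\lfloor\kappa_1\log n\rfloor$ steps, with error $n^{-\kappa_2}$ and*

$$l_c=2(d_c+\theta_ce_c),\qquad W^\star=U\Big(\bigoplus_c2A_{\theta_c}\Big)U^\dagger.$$

*Proof.* Define $\hat R_1$, $\hat R_2$ and $\ell^{\rm proxy}(\Omega)$ by replacing $W$ with $\Omega$, $U$ with $I$, and $f$ with $\nu\mapsto\nu/2$. GD again decouples into blocks. With $2\omega$ the block and $m=d^\dagger\omega e$, each block has loss

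$$L=(m-s\gamma)^2+4|r|^2,\qquad r=(\omega-\gamma I)\omega e.$$

After time 1 the flow has $L\le L(\omega(1))<s^2\gamma^2$, so $m$ is bounded below by a positive constant. The gradient with respect to the second column of $\omega$ is $8mr$, and $\partial_mL=2(m-s\gamma)+O((1+|\omega|)|r|)$. Therefore

$$\sqrt L\le C(1+|\omega|)|\nabla L|,\qquad\text{and so}\qquad \frac{|\dot\omega|}{1+|\omega|}\le-2C\frac{d}{d\tau}\sqrt L.$$

The trajectory is thus bounded, has finite length, and converges to a zero of $L$. Near that zero $|\nabla L|^2\ge\kappa L$, so GD with a small step also converges geometrically to a zero. At any zero, $\omega e=s\gamma(d+\theta e)$ is an eigenvector with eigenvalue $\gamma$, which means $\omega=A_\theta$.

Now assume (18) and $\|W-U\Omega U^\dagger\|\le\chi\le1$, with $\Omega$ bounded. The gradient of the proxy loss is

$$2\,\mathbb E\Big[\big(f'(\nu)\odot(UJ_dR_1+W^\dagger R_2)\big)(UJ_ex)^\dagger+R_2\big(f(\nu)-UJ_e\Gamma x\big)^\dagger\Big].$$

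At a cost $O(\chi)$ we replace $R_1,R_2$ by $\hat R_1,U\hat R_2$, which are linear in $x$. The function $f'(\nu)-1/2$ is odd in $x$ and $f(\nu)-\nu/2$ is even, so both drop out of the expectation. The gradient is therefore $U\nabla\ell^{\rm proxy}(\Omega)U^\dagger+O(\chi)$ in operator norm.

By induction, $\|W_k-U\Omega_kU^\dagger\|\le C^k\sqrt{\log n/n}$ as long as this bound is at most 1. Choose $\kappa_1$ small and apply Lemma 7. ∎

## 6 Conclusion and perspectives

**Summary.** When many channels share a network, its non-linear training dynamics reduce to those of a small linear network with a self-consistent gain. For integration we followed these dynamics from null weights to their limit. Rank-$D$ connectivity, linear currents, mixed selectivity and generalization in length then all follow from the learning rule.

**Limitations and open questions.** Our results on the loss (2) are asymptotic in $D$, and the proofs require values of $D$ far beyond those used in simulations. We do not treat plain GD on (2) for rectifiers, where the mean activity feeds back into the currents. Uniformity over unlimited durations is proved only for centered GD and for the proxy loss. The lengths $4\le T<T_0$, strongly saturating units and large random initial weights also remain open. For the first two of these, Theorem 2 reduces the question, with identical channels, to gradient descent on four variables.

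# Supplementary information

## A Estimates on the remainders

**Standard tools.** Below, $Z$ is a standard Gaussian vector.

- **(G1)** The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+\tau$ of $\sqrt m$, except with probability $2e^{-\tau^2/2}$ (Vershynin, 2018).
- **(G2)** Hanson–Wright: $\Pr(|Z\cdot MZ-\operatorname{tr}M|>\tau)\le2\exp(-c\min(\tau^2/\|M\|_F^2,\ \tau/\|M\|))$ (Vershynin, 2018).
- **(G3)** For Lipschitz $F$ and $p\ge2$, $\|F(Z)-\mathbb EF(Z)\|_p\le C\sqrt p\,\|\nabla F(Z)\|_p$ (Pisier, 1986).
- **(G4)** Marcinkiewicz–Zygmund: an average of $n$ independent copies of a centered variable $X$ has $L^p$ norm at most $C\sqrt{p/n}\,\|X\|_p$.
- **(G5)** Suppose $F,F'$ depend only on orthogonal projections $\Pi Z,\Pi'Z$. Their Hermite components of degree $q$ satisfy $|\mathbb EF_qF_q'|\le\|\Pi\Pi'\|^q\|F_q\|_2\|F_q'\|_2$ (Janson, 1997).

**Proof of Lemma 3.** The bound $\|R\|_p\lesssim1$ holds because $f$ is Lipschitz and $\|U\|\le2$. If $\Omega=0$, then $\varphi_t=f(0)\mathbf 1$ and $\psi_t=0$, and (13) follows from (5).

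Otherwise, fix $t$ and drop it from the notation, taking $\alpha=0$ when $R=\varphi$. The vectors $x,u,\alpha$ are images of $\varepsilon Z$ under linear maps of bounded norm. We have $R_i=R(\xi_i,x)$ with

$$|R(\xi,x)|\le C(1+|\xi\cdot u|+|\xi\cdot\alpha|).$$

The last input is independent of the past, so (11) bounds $v=\mathbb E|u|^2$ away from zero. By (G2), the variables $|u|^2-v$ and $\alpha\cdot u-\mathbb E[\alpha\cdot u]$ have $L^{2p}$ norms $\lesssim\varepsilon$. Also by (G2), the event $\{|x|\le C,\ |u|^2\ge v/2\}$ fails with probability at most $e^{-cD}$. We call $x$ *regular* when this event holds.

*First bound.* For a standard Gaussian $\xi$, integration by parts gives

$$\mathbb E_\xi[\xi f(\xi\cdot u)]=g(|u|^2)u,\qquad \mathbb E_\xi[\xi f'(\xi\cdot u)\,\xi\cdot\alpha]=g(|u|^2)\alpha+2g'(|u|^2)(\alpha\cdot u)u.$$

The term $b_0|\cdot|$ contributes nothing, by parity. Compare these formulas with (9) and (10), and recall that $g$ and $g'$ are Lipschitz. The linear part $R^{(1)}(x)=\mathbb E_\xi[\xi R(\xi,x)]$ therefore satisfies $\|R^{(1)}\|_p\lesssim\varepsilon$.

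For fixed $x$, the vector $U^\dagger R-R^{(1)}$ is an average of $n$ independent centered vectors. Apply (G4) to each of its $2D$ coordinates, and then Minkowski's inequality. Its $L^p$ norm over $(U,x)$ is $\lesssim\sqrt{D/n}\le\varepsilon$. Markov's inequality in $U$ gives the claim.

*Second bound.* The forms $\xi\cdot u$ and $\xi\cdot\alpha$ are bilinear in the standard Gaussian vectors $\xi$ and $Z$. Exchanging the roles of these vectors in the estimate of $R^{(1)}$ gives $\mathbb E_\xi|\mathbb E_Z[ZR]|^2\lesssim\varepsilon^2$. Hence

$$\|\mathbb E[Rx^\dagger]\|_F^2=\frac1n\sum_i|\mathbb E[R_ix]|^2$$

has mean $\lesssim\varepsilon^4$ over $U$, and Markov's inequality applies. For a rectifier, $R$ is even in $\xi$ and in $x$. Both linear parts then vanish, which gives the stated improvements.

*Third bound.* With $x'$ an independent copy of $x$,

$$\|\mathbb E[PR(PR)^\dagger]\|_F^2=\mathbb E\langle PR(x),PR(x')\rangle^2.$$

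The bracket is an empirical version of $K=\operatorname{Cov}_\xi(R(\xi,x),R(\xi,x'))$. This is also true when $P=I$ and $f$ is odd, because then $\mathbb E_\xi R=0$. Its mean squared deviation from $K$ is $O(1/n)=O(\varepsilon^4)$. It suffices to prove $\|K\|_2\lesssim\varepsilon^2$, and we may restrict to regular $x,x'$.

Expand $K$ in Hermite components of $\xi$. Degree one contributes $R^{(1)}(x)\cdot R^{(1)}(x')$, whose $L^2$ norm is $\lesssim\varepsilon^2$. The higher degrees come only from $f(\xi\cdot u)$ or from $f'(\xi\cdot u)\,\xi\cdot\alpha$.

Let $\rho$ be the largest absolute scalar product between one of $u,\alpha$ and one of $u',\alpha'$. By (G2), $\|\rho\|_4\le C\varepsilon$. For $R=\varphi$, (G5) bounds the contribution of the higher degrees by $C\rho^2$.

For $R=\psi$, choose orthonormal vectors $w,w'$ orthogonal to $u,\alpha,u',\alpha'$. Split $\alpha=(\alpha+w)-w$ and $\alpha'=(\alpha'+w')-w'$. Each resulting term depends on the projection of $\xi$ on a plane with basis $(u,\alpha+w)$ or $(u,w)$, or on a primed analogue. These bases are bounded and have Gram determinant at least $v/2$. Thus $\|\Pi\Pi'\|\le C\rho$ between an unprimed and a primed plane, and (G5) again gives $C\rho^2$. This proves (13).

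*Consequences.* Primes denote evaluation at $x'$. By Cauchy–Schwarz and (13),

$$\|\mathbb E[P\psi(P\varphi)^\dagger]\|_F^2=\mathbb E\big[\langle P\psi,P\psi'\rangle\langle P\varphi,P\varphi'\rangle\big]\lesssim\varepsilon^4,$$

so $\|Q\|_F\lesssim1$. The third bound also gives $\|M^\dagger\psi_t\|_2\lesssim\varepsilon\|M\|_F$ and $|P\,\mathbb ER|\lesssim\varepsilon$. In particular, the centered version of $Q$ has $\|Q\|_F\lesssim1$ too.

Finally, $U\hat z_t+\varphi_{t-1}$ is a $C\varepsilon$-Lipschitz function of $Z$. By (G3) and the bound on its mean, $\|\langle a,U\hat z_t+\varphi_{t-1}\rangle\|_p\lesssim\varepsilon|a|$ whenever $a=Pa$. Applying this to each row of $M$ gives (14). ∎

## B Comparison of the gradients

We prove Proposition 4. Give the pairs (neuron $i$, input $x$) the product of the uniform law and the input law. Call a set of pairs *negligible* if its measure is $\lesssim\iota^2\varepsilon^2$.

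**Three properties of $U$.** The following hold w.h.p.

1. For every unit vector $w$, the fraction of neurons with $|\xi_i\cdot w|>\log D$ is at most $\iota^2\varepsilon^2$.
2. The function $(\xi_i\cdot\alpha_t)\,\mathbf 1\{|\xi_i\cdot\alpha_t|>\log D\}$ has $L^2$ norm at most $\iota\varepsilon$ over pairs.
3. If $\Omega\ne0$, the fraction of neurons with $\mathbb E(\xi_i\cdot u_t)^2<v_t/2$ is at most $\iota^2\varepsilon^2$.

The last two follow from (G2) and Markov's inequality. For the first, let $m=\lceil n\iota^2\varepsilon^2\rceil\ge D$. There are at most $(eD^2)^m$ sets of $m$ neurons. By (G1) and a union bound, each such set has $\sum_i(\xi_i\cdot w)^2\le Cm\log D<m\log^2D$ for all unit $w$.

**Entrywise bounds.** Say that a random vector $X$ has *size* $\sigma$ if $\|X\|_p\lesssim\sigma$ and $|X_i|\le B_i$ outside a negligible set, for some vector $B$ independent of $x$ with $|B|\lesssim\sigma$. Sums of boundedly many such vectors again have size $\sigma$. Since $e^{-p}\le D^{-3}$, Markov's inequality shows that $X$ has size $\sigma$ in each of these cases:

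- $N(X)\lesssim\sigma$;
- $X=MY$ with $\|M\|_F\lesssim1$ and $\|Y\|_p\lesssim\sigma$, by Cauchy–Schwarz in each row;
- $X=Uw+b\mathbf 1$ with $\|w\|_p+\|b\|_p\lesssim\sigma$, by property 1.

**Forward pass.** Put $r_t=h_t-f(Uu_t)$ and $r_{-1}=0$, so that

$$z_t=U\hat z_t+\varphi_{t-1}+r_{t-1}. \tag{19}$$

Suppose $\|r_{t-1}\|_p\lesssim\iota\varepsilon$. By (5) and Lemma 3, the vector

$$w_t:=V^\dagger z_t-\hat z_t=(V-U)^\dagger z_t+(U^\dagger U-I)\hat z_t+U^\dagger\varphi_{t-1}+U^\dagger r_{t-1}$$

has $\|w_t\|_p\lesssim\iota\varepsilon$. By (15), it follows that

$$\nu_t-Uu_t=\Delta(U\hat z_t+\varphi_{t-1})+\Delta r_{t-1}+V\Omega w_t+(V-U)u_t$$

has size $\iota\varepsilon$. As $f$ is Lipschitz, $\|r_t\|_p\lesssim\iota\varepsilon$, which closes the induction. Writing $h_t=U\hat h_t+\varphi_t+r_t$ also gives $\|y_t-\hat y_t\|_p\lesssim\iota\varepsilon$.

**Directional derivative.** Fix $H=PHP$ with $\|H\|_F=1$. Define $\dot h_{-1}=0$, $\dot\nu_t=Hz_t+W\dot h_{t-1}$ and $\dot h_t=f'(\nu_t)\odot\dot\nu_t$. Then

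$$\dot\nu_t=HU\hat z_t+H\varphi_{t-1}+Hr_{t-1}+\Delta\dot h_{t-1}+V\Omega V^\dagger\dot h_{t-1}. \tag{20}$$

By (14) and induction, $\dot\nu_t$ has size $\varepsilon$ and $\|\dot h_t\|_p\lesssim\varepsilon$. Summation by parts in (3) gives

$$\varepsilon^2\langle G(W),H\rangle_F=\sum_t\mathbb E\langle2UJ_d(y_t-\bar y_t),\dot h_t\rangle.$$

Write $\approx$ for equality up to an error $\lesssim\iota\varepsilon^2$. We may replace $y_t$ by $\hat y_t$, and by (10) we have $2J_d(\hat y_t-\bar y_t)=\alpha_t-\Omega^\dagger\beta_{t+1}$. Moreover, by (5) and (15),

$$\|W^\dagger U\beta_{t+1}-U\Omega^\dagger\beta_{t+1}\|_2\le C\varepsilon\|U^\dagger\Delta\|_F+C\sqrt{D/n}\lesssim\iota\varepsilon.$$

Using $W\dot h_t=\dot\nu_{t+1}-Hz_{t+1}$ and $\dot\nu_0=Hz_0$, we obtain

$$\varepsilon^2\langle G(W),H\rangle_F\approx\sum_t\Big(\mathbb E\langle U\beta_t,Hz_t\rangle+\mathbb E\langle\psi_t,\dot\nu_t\rangle+\mathbb E\big\langle(f'(\nu_t)-f'(Uu_t))\odot U\alpha_t,\dot\nu_t\big\rangle\Big).$$

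*First term.* Insert (19). Since $\beta_t$ is linear in $x$, the second bound of (13) disposes of $\varphi_{t-1}$. The estimate $\|H^\dagger U\beta_t\|_2\le C\varepsilon$ disposes of $r_{t-1}$. What remains is $\mathbb E\langle U\beta_t,HU\hat z_t\rangle$, whose sum over $t$ equals $\varepsilon^2\langle V\nabla\ell\,V^\dagger,H\rangle_F$.

*Second term.* Insert (20). The contribution of $HU\hat z_t$ is $\approx0$ by the second bound of (13). The last three contributions are $\approx0$ by Cauchy–Schwarz, using respectively

$$\|H^\dagger\psi_t\|_2\lesssim\varepsilon,\qquad\|\Delta^\dagger\psi_t\|_2\lesssim\iota\varepsilon,\qquad\|V^\dagger\psi_t\|_2\lesssim\iota\varepsilon.$$

What remains is $\mathbb E\langle\psi_t,H\varphi_{t-1}\rangle$, whose sum over $t$ equals $\varepsilon^2\langle Q,H\rangle_F$.

*Third term.* It vanishes if $\Omega=0$. Otherwise, property 2 lets us assume $|\xi_i\cdot\alpha_t|\le\log D$. The smooth part $f_0'$ then contributes $\lesssim\|\nu_t-Uu_t\|_2\|\dot\nu_t\|_2\lesssim\iota\varepsilon^2$.

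For the sign part, any negligible set contributes $\lesssim\iota\varepsilon\|\dot\nu_t\|_2$, by Cauchy–Schwarz. We may therefore discard the neurons of property 3, and assume

$$|\nu_{t,i}-\xi_i\cdot u_t|\le B_i',\qquad|\dot\nu_{t,i}|\le B_i,\qquad |B'|\lesssim\iota\varepsilon,\quad |B|\lesssim\varepsilon.$$

The two signs can differ only if $|\xi_i\cdot u_t|\le B_i'$. The variable $\xi_i\cdot u_t$ is Gaussian in $x$ with variance at least $v_t/2$, so this has probability at most $CB_i'$. The sign part thus contributes $\lesssim\langle B,B'\rangle\lesssim\iota\varepsilon^2$.

Taking the supremum over $H$ proves (16). For the centered gradient, replace $Hz_t$ by $H(z_t-\mathbb Ez_t)$ in the definition of $\dot\nu_t$. This centers $\varphi_{t-1}$ and $r_{t-1}$ wherever they follow $H$, and changes the bounds by at most a constant factor. ∎

## C Spectral norm under centered gradient descent

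Here $f$ is the ReLU and $n\ge D^4$.

**Lemma 10.** *W.h.p., every $a\perp\mathbf 1$ satisfies $\|\langle a,\varphi_t-\mathbb E\varphi_t\rangle\|_p\lesssim\varepsilon^{5/4}|a|$.*

*Proof.* We may assume $\Omega\ne0$ and $|a|=1$. For a unit vector $w$, let $q_{u,w}(\xi)=(\xi\cdot w)\operatorname{sgn}(\xi\cdot u)$. We identify this function with the vector of its values at $\xi_1,\dots,\xi_n$. Then $2\langle a,\varphi_t\rangle=F(u_t)$, where

$$F(u)=\frac1n\sum_ia_i|\xi_i\cdot u|,\qquad|\nabla F(u)|=\max_{|w|=1}\langle a,Pq_{u,w}\rangle\le2.$$

We show that $\nabla F(u_t)$ is small for almost all inputs, because $a$ cannot correlate with many almost orthogonal vectors.

The functions $q_{u,w}$ and their pairwise products have envelope $1+|\xi|^2$. Their subgraphs are defined by boundedly many polynomial inequalities of bounded degree in $O(D)$ parameters, so they have VC dimension $O(D)$ (Goldberg and Jerrum, 1995). For a class of VC dimension $d$, the expected uniform deviation of empirical means is at most $C\sqrt{d/n}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence w.h.p.

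$$\sup\big|\langle Pq_{u,w},Pq_{u',w'}\rangle-\operatorname{Cov}_\xi(q_{u,w},q_{u',w'})\big|\lesssim D^{3/2}n^{-1/2}\le\varepsilon.$$

If $u'$ is orthogonal to $u$ and $w$, this covariance is zero. Indeed, $q_{u,w}$ then depends only on the projection of $\xi$ on $u'^\perp$, and the conditional mean of $q_{u',w'}$ given that projection is constant.

If instead $u'$ has cosine at most $\rho\le1/2$ in absolute value with each of $u$ and $w$, project these two vectors on $u'^\perp$. The sign changes only on a wedge of angle $O(\rho)$, so $q_{u,w}$ moves by $O(\sqrt\rho)$ in $L^2$. The covariance is therefore $O(\sqrt\rho)$.

Take $\rho=\varepsilon\log^2D$. The vector $u_t$ has absolute cosine above $\rho$ with a given direction with probability at most $e^{-c\log^4D}$. Suppose the event $|\nabla F(u_t)|>\sigma$ has probability above $e^{-\log^3D}$. We can then choose successively $D$ values $u^{(j)}$ of $u_t$ in this event, with maximizers $w^{(j)}$, so that each $u^{(j)}$ has absolute cosine at most $\rho$ with all earlier $u^{(j')}$ and $w^{(j')}$. It follows that

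$$D\sigma\le\Big|\sum_{j=1}^DPq_{u^{(j)},w^{(j)}}\Big|\lesssim\big(D+D^2\sqrt\varepsilon\big)^{1/2},$$

so $\sigma\lesssim\varepsilon^{1/4}$. Therefore $\|\nabla F(u_t)\|_p\lesssim\varepsilon^{1/4}$, and (G3) concludes. ∎

**Proof of Proposition 5.** Let $\iota_j=\varepsilon^{2^{-j-2}}\ge\varepsilon^{1/4}$ and $\Delta_j=W_j-V\Omega_jV^\dagger$. We show by induction that

$$\|\Delta_j\|_F\lesssim1,\qquad\|\Delta_j\|+\|\Delta_jU\|_F+\|U^\dagger\Delta_j\|_F\lesssim\iota_j^2. \tag{21}$$

This is trivial for $j=0$. Assume it for $\Delta=\Delta_j$. By (13) and Lemma 10,

$$\|\Delta^\dagger\psi_t\|_2^2\le\|\Delta\Delta^\dagger\|_F\,\|\mathbb E[P\psi_t(P\psi_t)^\dagger]\|_F\lesssim\iota_j^2\varepsilon^2,$$

$$N\big(\Delta(U\hat z_t+\varphi_{t-1})\big)\lesssim\varepsilon\|\Delta U\|_F+\|\Delta\|\,|P\,\mathbb E\varphi_{t-1}|+\varepsilon^{5/4}\|\Delta\|_F\lesssim\iota_j\varepsilon.$$

So (15) holds with $\iota=\iota_j$. By Proposition 4, $\Delta_{j+1}$ differs from $\Delta_j-\eta Q$ by $\lesssim\iota_j$ in Frobenius norm, where $Q$ is the centered version.

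We know that $\|Q\|_F\lesssim1$. Cauchy–Schwarz, (13) and Lemma 10 give $\|Q\|\lesssim D\cdot\varepsilon\cdot\varepsilon^{5/4}=\varepsilon^{1/4}$. Finally, use the inequality $\|\mathbb E[XY^\dagger]\|_F\le\|\mathbb E[XX^\dagger]\|^{1/2}\|Y\|_2$ together with $\|V^\dagger R\|_2\lesssim\sqrt{D/n}$. It gives

$$\|QU\|_F+\|U^\dagger Q\|_F\lesssim D\varepsilon\sqrt{D/n}\le\varepsilon^2.$$

Since $\iota_j=\iota_{j+1}^2$, this proves (21) at step $j+1$. Taking $j=k$ and using (5) finishes the proof. ∎
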